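# A randomized multilevel Uzawa algorithm of nearly linear cost for variational inequalities of the second kind with gradient terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider symmetric elliptic variational inequalities on polyhedral domains whose non-differentiable term is the integral of a convex function of the gradient. We give a randomized inexact Uzawa algorithm for uniformly refined meshes with $N$ elements. If the pointwise proximal map has unit cost, it takes $O(N\log^3N)$ operations in two dimensions and $O(N\log N)$ in three. Its root mean square error is bounded by best approximation errors of the solution and of a Lagrange multiplier on the mesh hierarchy. For Bingham flow in a convex polygonal pipe, driven by a force of bounded variation, we deduce that root mean square accuracy $\tau$ in $H^1$ costs $O(\tau^{-2}|\log\tau|^4)$ operations. For linear elements on these meshes, this is optimal up to the logarithmic factor.

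*Keywords:* Inexact Uzawa algorithm; Variational inequality of the second kind; Bingham flow; Multilevel method; Computational complexity

## 1. Introduction

Models of viscoplastic flow and of plastic torsion lead to variational inequalities with a non-smooth function of the gradient [13,16]. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polyhedral domain. Put $V=H_0^1(\Omega)^m$ and $Q=L^2(\Omega)^{m\times d}$, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for $L^2$ inner products and norms. We study the problem

$$u\in V,\qquad a(u,v-u)+j(v)-j(u)\ge l(v-u)\quad\forall v\in V. \tag{1.1}$$

Here $l\in V'$. The form $a(u,v)=\int_\Omega(\mathcal A\nabla u:\nabla v+c\,u\cdot v)\,dx$ has bounded measurable coefficients and is symmetric and $V$-elliptic, with norm $\|\cdot\|_a$. The non-differentiable term is

$$j(v)=\Phi(\nabla v),\qquad \Phi(q)=\int_\Omega\varphi(q)\,dx,$$

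where $\varphi:\mathbb R^{m\times d}\to[0,\infty]$ is convex and lower semi-continuous, and $\varphi(0)=0$. The solution $u$ is the unique minimizer of $E(v)=\frac12a(v,v)-l(v)+j(v)$. Three examples, with constants $\mu,g>0$, are the following.

*Case 1 (Bingham flow in a pipe).* $m=1$, $a(u,v)=\mu(\nabla u,\nabla v)$ and $\varphi(q)=g|q|$.

*Case 2 (incompressible Bingham flow).* $m=d$ and $a(u,v)=2\mu(\operatorname{sym}\nabla u,\operatorname{sym}\nabla v)$. Here $\varphi(q)=g|\operatorname{sym}q|$ if $\operatorname{tr}q=0$, and $\varphi(q)=\infty$ otherwise.

*Case 3 (elastoplastic torsion).* $m$ and $a$ are as in Case 1, and $\varphi$ is the indicator function of the unit ball.

We will use duality in the following form. For $\lambda\in Q$, define $u_\lambda\in V$ by

$$a(u_\lambda,v)=l(v)-(\lambda,\nabla v)\quad\forall v\in V.$$

With $\varphi^*\ge0$ the convex conjugate of $\varphi$, set

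$$D(\lambda)=-\tfrac12\|u_\lambda\|_a^2-\int_\Omega\varphi^*(\lambda)\,dx,\qquad B(q,\lambda)=\int_\Omega\big(\varphi(q)+\varphi^*(\lambda)-\lambda:q\big)\,dx\ge0 .$$

If $D(\lambda)$ is finite, completing the square gives, for $v\in V$ and $q\in Q$,

$$\tfrac12a(v,v)-l(v)+\Phi(q)-D(\lambda)=\tfrac12\|v-u_\lambda\|_a^2+B(q,\lambda)-(\lambda,\nabla v-q). \tag{1.2}$$

In particular, the duality gap of a pair $(w,\lambda)\in V\times Q$ is

$$G(w,\lambda):=E(w)-D(\lambda)=\tfrac12\|w-u_\lambda\|_a^2+B(\nabla w,\lambda).$$

Since $E(u)\le E(w)$, we have

$$\tfrac12\|u-u_\lambda\|_a^2\le G(u,\lambda)\le G(w,\lambda). \tag{1.3}$$

We call $\lambda$ a *multiplier* if $G(u,\lambda)=0$. Multipliers exist in Cases 1 and 2 [13].

For Case 1 and a finite element space $V_h$, the Uzawa algorithm [16] reads

$$a(u_h^{n+1},v)=l(v)-(\lambda_h^n,\nabla v)\quad\forall v\in V_h,\qquad \lambda_h^{n+1}=\mathscr P(\lambda_h^n+\rho\nabla u_h^{n+1}), \tag{1.4}$$

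where $\mathscr P$ is the pointwise projection onto the ball of radius $g$. Cheng and Han [12] proved that the iteration still converges when the linear solve is replaced by a sufficiently accurate preconditioner or inner iteration. With multigrid, a step then costs $O(N)$ operations on a mesh with $N$ elements. The number of steps is not estimated in [12]. This leaves the question that motivates inexact methods: *can the inequality be solved to discretization accuracy at about the cost of a linear elliptic problem?*

Acceleration of (1.4) gives an error $O(1/n)$ after $n$ steps [3,31]. This bound requires $O(h^{-1})$ steps for an error $O(h)$, hence $O(N^{1+1/d})$ operations. Short-step interior point methods take about $N^{1/2}$ Newton steps. Loisel [25] obtains a nearly linear bound for a multigrid barrier method, but under hypotheses on the central path, including high smoothness and a uniform discrete reverse Hölder inequality for the barrier Hessian. The multilevel theory of [2,18,29] concerns non-smooth terms that act on the values of $v$. Multigrid methods and preconditioners for gradient terms are developed in [1,17,20,27]. We know of no earlier proof of a nearly linear total cost for Case 1 under hypotheses on the data alone. Exact solution of the discrete problem may be harder: on general graphs, the Newton systems for isotropic total variation are as hard as general linear systems [23].

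In this paper we give a randomized algorithm for (1.1) on uniformly refined meshes and prove three results.

- Its mean square error satisfies an estimate of Céa type in terms of the approximability of the solution and a multiplier (Theorem 2.5). In particular, the root mean square error is $O(h^s)$ if $u\in H^{1+s}$ and some multiplier lies in $H^s$, $0<s\le1$.
- If the proximal map of $\varphi$ has unit cost, the algorithm takes $O(N\log^3N)$ operations for $d=2$ and $O(N\log N)$ for $d=3$ (Theorem 3.1). These bounds are uniform in $\varphi$ and $l$.
- In Case 1 on a convex domain, with a force in $L^2\cap BV$, the root mean square error is $O(h|\log h|^{1/2})$ (Theorem 4.2). Nothing is assumed about the solution, the multiplier or the yield surface.

The idea is to replace the scalar $\rho$ by a multilevel operator. Its norm is at least of order $h^{-2}$, so large that one implicit Uzawa step reaches discretization accuracy. Its trace is nevertheless nearly linear in $N$. The cost of randomized relaxation is governed by the trace, so this one step can be computed cheaply.

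Several ingredients are borrowed. Augmented Lagrangians for Bingham flow go back to [14]. Our penalty is related to the stabilizations in [6,10]. The trace principle for randomized relaxation appears in [19,24], with convex extensions in [21,28]. Its combination with a tree data structure appears in [22] for Laplacian systems. Our contribution is a penalty that is both accurate and of small trace for general $\varphi$, and the complexity bounds that follow.

## 2. A multilevel inexact Uzawa algorithm

Let $\mathscr T_0$ be a conforming simplicial mesh of $\Omega$. We obtain $\mathscr T_k$ from $\mathscr T_{k-1}$ by halving all edges and cutting each simplex into $2^d$ simplices of equal volume. For $d=3$ we use the rule of [7], so that the family is shape regular. The mesh $\mathscr T_k$ has $N_k=2^{dk}N_0$ elements, with diameters comparable to $2^{-k}$.

Let $V_k\subset V$ be the space of continuous linear elements, with scalar nodal functions $\phi_{k,z}$. Let $W_k\subset Q$ be the space of piecewise constants, so that $\nabla V_k\subset W_k$. We write $P_k$ for averaging over the elements of $\mathscr T_k$, with $P_k=0$ for $k<0$. In Sections 2 and 3, constants depend only on $\mathscr T_0$, $m$, and the continuity and ellipticity constants of $a$.

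For $0\le n\le k$ define

$$\rho_{k,n}=4^{k-n}\min\{(k-n+1)^2,\;k+1\},\qquad R_k=\sum_{n=0}^k\rho_{k,n}P_n,$$

$$|r|_k^2=(R_kr,r)=\sum_{n=0}^k\rho_{k,n}\|P_nr\|^2 .$$

The weights satisfy

$$\rho_{k,k}=1,\qquad \rho_{k,k-1}\le16,\qquad \sum_{n=0}^k\frac{4^{k-n}}{\rho_{k,n}}\le\frac{\pi^2}6+1<3, \tag{2.1}$$

$$4\rho_{k,n+1}\le\rho_{k,n}\le16\rho_{k-1,n}\qquad(n<k). \tag{2.2}$$

In particular, $|r|_k\ge\|r\|$ on $W_k$. Moreover,

$$\Theta_k:=\sum_{n=0}^k\rho_{k,n}N_n\le\begin{cases}(k+1)^2N_k,&d=2,\\ 12N_k,&d=3.\end{cases} \tag{2.3}$$

On $X_k=V_k\times W_k$ consider the functional

$$F_k(v,q)=\tfrac12a(v,v)-l(v)+\Phi(q)+\tfrac12|\nabla v-q|_k^2 .$$

The Uzawa iteration for this augmented Lagrangian has a predictor and a corrector:

$$(u^{n+1},p^{n+1})=\operatorname*{arg\,min}_{(v,q)\in X_k}\big\{F_k(v,q)+(\lambda^n,\nabla v-q)\big\},$$

$$\lambda^{n+1}=\lambda^n+R_k(\nabla u^{n+1}-p^{n+1}).$$

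In Case 1 this is the implicit form of (1.4), with $R_k$ in place of $\rho$ and the projection taken in the inner product of $R_k^{-1}$. We will need only the first predictor on each level, with $\lambda^0=0$, and we compute it inexactly.

For that purpose we split $X_k$ into small subspaces $Y_\alpha$ of two types.

- For $\alpha=(n,z)$, where $n\le k$ and $z$ is an interior node of $\mathscr T_n$, let $Y_\alpha=\{(c\,\phi_{n,z},0):c\in\mathbb R^m\}$ and $\psi_\alpha=\nabla\phi_{n,z}$.
- For $\alpha=T\in\mathscr T_k$, let $Y_\alpha=\{(0,c\,1_T):c\in\mathbb R^{m\times d}\}$ and $\psi_\alpha=1_T$.

Suppressing the dependence on $k$, we put

$$L_\alpha=|\psi_\alpha|_k^2/\|\psi_\alpha\|^2\ge1,\qquad L=\sum_\alpha L_\alpha .$$

**Algorithm 2.1.** Let $J\ge1$, $\kappa\ge1$ and $x_0=(0,0)$. For $k=1,\dots,J$, set $x=x_{k-1}$ and repeat the following relaxation $\lceil\kappa L\rceil$ times:

> Draw $\alpha$ with probability $L_\alpha/L$, independently of earlier draws. Replace $x$ by the minimizer of $F_k$ over $x+Y_\alpha$.

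Call the result $x_k=(u_k,p_k)$.

The analysis rests on three lemmas. The first counts the relaxations.

**Lemma 2.2.** *On level $k$ we have $L\le C\Theta_k$.*

**Proof.** For $T\in\mathscr T_k$ we have $L_T=\sum_n\rho_{k,n}2^{-d(k-n)}$. Hence $\sum_TL_T=\Theta_k$.

Now let $\psi=\nabla\phi_{n,z}$. For $i\ge n$ we have $P_i\psi=\psi$. By (2.2), these levels contribute at most $\frac43\rho_{k,n}$ to $L_{(n,z)}$. The sum over $n$ and $z$ is at most $C\Theta_k$.

For $i<n$, the Cauchy–Schwarz inequality on the support of $\psi$ gives

$$\|P_i\psi\|^2\le C2^{-d(n-i)}\|\psi\|^2 .$$

If $z$ is interior to an element $K\in\mathscr T_i$, then $\phi_{n,z}\in H_0^1(K)$ and so $P_i\psi=0$. At most $CN_i2^{(d-1)(n-i)}$ nodes of $\mathscr T_n$ lie on faces of $\mathscr T_i$. The remaining contribution to $L$ is therefore at most

$$C\sum_i\sum_{n>i}\rho_{k,i}N_i2^{-(n-i)}\le C\Theta_k.\qquad\square$$

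**Lemma 2.3.** *There is a constant $C_0\ge1$ such that one relaxation $x\mapsto x^+$ on level $k$, with $F_k(x)<\infty$, satisfies*

$$\mathbb E\,F_k(x^+)-\min F_k\le\Big(1-\frac1{C_0L}\Big)\big(F_k(x)-\min F_k\big).$$

**Proof.** For $y=(v,q)\in X_k$ put

$$\|y\|_X^2=\|\nabla v\|^2+\|q\|^2,\qquad b(y)=a(v,v)+|\nabla v-q|_k^2 .$$

Then $\|y\|_X^2\le Cb(y)$ on $X_k$, and $b(y)\le CL_\alpha\|y\|_X^2$ on $Y_\alpha$.

We use the stability of the multilevel nodal splitting [8,26]: each $v\in V_k$ can be written as $v=\sum_{n\le k}\sum_zc_{n,z}\phi_{n,z}$ with $\sum\|\nabla(c_{n,z}\phi_{n,z})\|^2\le C\|\nabla v\|^2$. The splitting of $q$ into elements is orthogonal. Thus, for some $C_0\ge1$, each $y\in X_k$ has a decomposition

$$y=\sum_\alpha y_\alpha,\quad y_\alpha\in Y_\alpha,\qquad \sum_\alpha b(y_\alpha)/L_\alpha\le C_0\,b(y). \tag{2.4}$$

Apply this to $y=x^*-x$, where $x^*$ minimizes $F_k$. Regard $\Phi$ as a function on $X_k$, and let $\ell$ be the derivative at $x$ of the quadratic part of $F_k$. Put $t_\alpha=1/(C_0L_\alpha)\le1$. By convexity of $\Phi$,

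$$F_k(x+t_\alpha y_\alpha)\le F_k(x)+t_\alpha\big[\ell(y_\alpha)+\Phi(x+y_\alpha)-\Phi(x)\big]+\tfrac12t_\alpha^2\,b(y_\alpha).$$

If $\alpha$ is drawn, $F_k(x^+)$ is at most the left side. Since $\Phi$ is a sum over elements,

$$\sum_\alpha[\Phi(x+y_\alpha)-\Phi(x)]=\Phi(x^*)-\Phi(x).$$

Averaging with the weights $L_\alpha/L$ and using (2.4), we get

$$\mathbb E\,F_k(x^+)\le F_k(x)+\frac1{C_0L}\Big[\ell(y)+\Phi(x^*)-\Phi(x)+\tfrac12b(y)\Big].$$

The bracket equals $F_k(x^*)-F_k(x)$. $\square$

We next compare the minimization of $F_k$ with (1.1). For $(w,\lambda)\in V\times Q$, define the best approximation errors

$$\delta_{-1}=\|\nabla w\|+\|\lambda\|,\qquad \delta_n=\min_{v\in V_n}\|\nabla(w-v)\|+\|\lambda-P_n\lambda\|\quad(n\ge0),$$

and their envelope

$$\eta_k=\eta_k(w,\lambda)=\max_{-1\le n\le k}2^{n-k}\delta_n .$$

The sequence $\delta_n$ is non-increasing and $\eta_k=\max\{\eta_{k-1}/2,\delta_k\}$. Hence

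$$\eta_{k-1}/2\le\eta_k\le\eta_{k-1}. \tag{2.5}$$

**Lemma 2.4.** *Fix $(w,\lambda)$ with $G=G(w,\lambda)<\infty$, and let $\Delta_k=F_k-D(\lambda)+12\eta_k^2$. There is a constant $C_1$ such that*

$$\Delta_k(v,q)\ge\tfrac12\|v-u_\lambda\|_a^2+\tfrac14|\nabla v-q|_k^2\quad\forall(v,q)\in X_k, \tag{2.6}$$

$$\min_{X_k}\Delta_k\le C_1(G+\eta_k^2),\qquad \Delta_0(0,0)\le C_1(G+\eta_0^2), \tag{2.7}$$

$$\Delta_k(x)\le33\,\Delta_{k-1}(x)\quad\forall x\in X_{k-1},\ k\ge1. \tag{2.8}$$

**Proof.** For $r\in W_k$ we have

$$(\lambda,r)=\sum_{n=0}^k\big((P_n-P_{n-1})\lambda,\,P_nr\big),\qquad \|(P_n-P_{n-1})\lambda\|\le\delta_{n-1}\le2^{k-n+1}\eta_k .$$

The Cauchy–Schwarz inequality and (2.1) give

$$|(\lambda,r)|\le\sqrt{12}\,\eta_k|r|_k\le\tfrac14|r|_k^2+12\eta_k^2. \tag{2.9}$$

With $r=\nabla v-q$, the identity (1.2) reads

$$\Delta_k(v,q)=\tfrac12\|v-u_\lambda\|_a^2+B(q,\lambda)-(\lambda,r)+\tfrac12|r|_k^2+12\eta_k^2. \tag{2.10}$$

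Together with (2.9), this proves (2.6).

To prove (2.7), we construct $v\in V_k$ such that

$$\|\nabla(w-v)\|\le C\delta_k,\qquad P_{k-2}\nabla(w-v)=0. \tag{2.11}$$

Let $I_k$ be the Scott–Zhang projection onto $V_k$ [30], and let $y=w-I_kw$. Then $2^k\|y\|+\|\nabla y\|\le C\delta_k$. For $k\le1$, take $v=I_kw$.

For $k\ge2$ we correct face means, as in [5]. Every interior face $S$ of $\mathscr T_{k-2}$ has a node $z_S$ of $\mathscr T_k$ in its relative interior. The function $\phi_S=\phi_{k,z_S}$ vanishes on all other faces of $\mathscr T_{k-2}$. Set

$$v=I_kw+\sum_S\frac{\int_Sy\,ds}{\int_S\phi_S\,ds}\,\phi_S .$$

Then $w-v$ has mean zero on every face of $\mathscr T_{k-2}$, so the divergence theorem gives the second part of (2.11). By the scaled trace inequality, the gradient of the term indexed by $S$ has squared norm at most

$$C2^k\|y\|_{L^2(S)}^2\le C\big(4^k\|y\|_{L^2(K)}^2+\|\nabla y\|_{L^2(K)}^2\big),$$

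where $K\in\mathscr T_{k-2}$ is adjacent to $S$. The supports have bounded overlap, and the first part of (2.11) follows.

Now take $q=P_k\nabla w$, so that $r=P_k\nabla(v-w)$. By (2.11), $P_nr=0$ for $n\le k-2$. Hence $|r|_k^2\le17\|r\|^2\le C\delta_k^2$. Jensen's inequality gives $\Phi(q)\le\Phi(\nabla w)$, and therefore

$$B(q,\lambda)\le B(\nabla w,\lambda)+(\lambda-P_k\lambda,\nabla w-P_k\nabla w)\le B(\nabla w,\lambda)+\delta_k^2 .$$

Also $\frac12\|v-u_\lambda\|_a^2\le\|w-u_\lambda\|_a^2+C\delta_k^2$. Inserting these bounds and (2.9) in (2.10), we find $\Delta_k(v,q)\le2G+C\eta_k^2$.

For the second bound in (2.7), note that $\varphi\ge0$ implies $\int_\Omega\varphi^*(\lambda)\,dx\le B(\nabla w,\lambda)+(\lambda,\nabla w)$. Thus $-D(\lambda)\le2G+C\delta_{-1}^2$, while $\delta_{-1}\le2\eta_0$ and $F_0(0,0)=0$.

Finally, let $x=(v,q)\in X_{k-1}$ and $r=\nabla v-q$. By (2.2),

$$|r|_k^2\le16|r|_{k-1}^2+\|r\|^2\le17|r|_{k-1}^2 .$$

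Using (2.5) and (2.6), we obtain $\Delta_k(x)\le\Delta_{k-1}(x)+8|r|_{k-1}^2\le33\Delta_{k-1}(x)$. $\square$

We can now state the error estimate. Put

$$\mathscr E_J=\inf_{(w,\lambda)\in V\times Q}\big\{G(w,\lambda)+\eta_J(w,\lambda)^2\big\}.$$

**Theorem 2.5.** *Let $\kappa\ge\kappa_0:=C_0\log264$. Then Algorithm 2.1 satisfies*

$$\mathbb E\big(\|\nabla(u-u_J)\|^2+\|\nabla u-p_J\|^2\big)\le C\mathscr E_J. \tag{2.12}$$

*The same bound holds without the expectation with probability at least $1-264e^{-\kappa/C_0}$. The constants $C$ and $C_0$ do not depend on $J$, $\kappa$, $\varphi$ or $l$.*

**Proof.** Fix $(w,\lambda)$ with $G<\infty$. Put $e_k=G+\eta_k^2$ and $\theta=e^{-\kappa/C_0}\le1/264$. By (2.5), $e_{k-1}\le4e_k$. We show by induction that

$$\mathbb E\,\Delta_k(x_k)\le2C_1e_k .$$

For $k=0$ this follows from (2.7). For $k\ge1$, observe that $\Delta_k-F_k$ is constant and $\Delta_k\ge0$. Applying Lemma 2.3 $\lceil\kappa L\rceil$ times and then (2.8), we get

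$$\mathbb E\big(\Delta_k(x_k)-\min\Delta_k\big)\le33\,\theta\,\mathbb E\,\Delta_{k-1}(x_{k-1})\le264\,\theta\,C_1e_k. \tag{2.13}$$

With (2.7), this completes the induction.

By (1.3) and (2.6),

$$\|\nabla(u-u_J)\|^2+\|\nabla u-p_J\|^2\le C\big(G+\Delta_J(x_J)\big).$$

The algorithm does not depend on $(w,\lambda)$, so taking the infimum gives (2.12).

For the last assertion we may assume $\mathscr E_J>0$ and choose a pair with $e_J\le2\mathscr E_J$. Markov's inequality and (2.13) show that $\Delta_J(x_J)\le2C_1e_J$ with probability at least $1-264\theta$. $\square$

**Remark 2.6.** If a multiplier $\lambda$ exists, then $\mathscr E_J\le\eta_J(u,\lambda)^2\to0$. If also $u\in H^{1+s}$ and $\lambda\in H^s$ with $0<s\le1$, then $\delta_n=O(2^{-sn})$, and the root mean square error is $O(h^s)$ for $h=2^{-J}$. The algorithm does not need to know $s$.

**Example 2.7.** In Case 2, a multiplier is the plastic stress minus the pressure times the identity. If the velocity is in $H^2$ and some multiplier is in $H^1$, the root mean square error is $O(h)$. Only continuous linear elements are used, and no Stokes problem is solved. The field $p_J$ is exactly trace free, whereas $u_J$ is only approximately divergence free. Likewise, in Case 3 the constraint is satisfied by $p_J$.

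## 3. Operation count

A correction on a coarse level changes $v$ on many fine elements. A correction on one fine element changes $R_k(\nabla v-q)$ on a large region. We avoid both expenses by storing partial sums.

We assign unit cost to arithmetic operations, comparisons, memory accesses, the generation of a uniform random number, and an evaluation of

$$\operatorname{prox}_{t\varphi}(\xi)=\operatorname*{arg\,min}_{q}\big\{t\varphi(q)+\tfrac12|q-\xi|^2\big\}.$$

In Cases 1–3 this map has a closed form.

**Theorem 3.1.** *Suppose that the stiffness matrix and the load vector for $V_J$ are given. Then Algorithm 2.1 can be executed in at most $C\kappa J^3N_J$ operations if $d=2$, and at most $C\kappa JN_J$ operations if $d=3$.*

**Proof.** We show that one relaxation on level $k$ costs $O(k)$. Let $(v,q)$ be the current iterate and $r=\nabla v-q$.

*The local problems.* For $\alpha=T$, the relaxation is

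$$q|_T\leftarrow\operatorname{prox}_{\varphi/L_T}\big(q|_T+L_T^{-1}(R_kr)|_T\big).$$

For $\alpha=(n,z)$ it is an $m\times m$ linear system. With $\phi=\phi_{n,z}$ and the unit vectors $\mathbf e_i$, the matrix has entries $a(\phi\mathbf e_j,\phi\mathbf e_i)+|\nabla\phi|_k^2\,\mathbf e_i\cdot\mathbf e_j$. The right side has entries

$$l(\phi\mathbf e_i)-a(v,\phi\mathbf e_i)-\big(R_kr,\nabla(\phi\mathbf e_i)\big).$$

The gradient of $\phi$ is constant on each of the $O(1)$ elements of $\mathscr T_n$ in its support. It therefore suffices to evaluate means of $R_kr$ over elements of any level, and the numbers $a(v,\phi\mathbf e_i)$.

*Means of $R_kr$.* Represent $r=\sum_Kc_K1_K$, where $K$ runs over the elements of all levels up to $k$. Store $c_K$ and $S_K=\sum_{K'\subsetneq K}|K'|c_{K'}$. The mean of $r$ over $K$ is

$$\bar r_K=\sum_{K'\supseteq K}c_{K'}+S_K/|K| .$$

Let $K\in\mathscr T_n$ have the ancestors $K_0\supset\dots\supset K_n=K$. One pass down this chain yields all the $\bar r_{K_i}$. The mean of $R_kr$ over $K$ is then

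$$\sum_{i=0}^k\rho_{k,i}\,\bar r_{K_{\min\{i,n\}}},$$

at a total cost $O(k)$. A relaxation changes $O(1)$ coefficients $c_K$, and each change affects only the $O(k)$ sums stored at the ancestors of $K$.

*The elliptic term.* Represent $v=\sum_\beta v_\beta\phi_\beta$ with the nodal functions of all levels up to $k$. Let $A_{\beta\gamma}$ be the matrix with entries $a(\phi_\gamma\mathbf e_j,\phi_\beta\mathbf e_i)$. For each $\beta$, store the sum of $A_{\beta\gamma}v_\gamma$ over all $\gamma$ on strictly finer levels.

The support of $\phi_\beta$ overlaps those of only $O(k)$ functions on the same or coarser levels. These belong to the vertices of the elements in that support and of their ancestors. Hence $\sum_\gamma A_{\beta\gamma}v_\gamma$ can be evaluated in $O(k)$ operations. A change of $v_\beta$ affects only $O(k)$ stored sums.

*Setup and sampling.* Each nodal function is a combination of $O(1)$ nodal functions of the next level. Thus all $O(JN_J)$ blocks $A_{\beta\gamma}$ with overlapping supports, and all load vectors, are obtained from the finest level in $O(JN_J)$ operations.

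On level $k$, each $L_\alpha$ costs $O(k)$. An index $\alpha$ is drawn in $O(k)$ operations by bisection in a table of partial sums. When a level is added, the new coefficients and sums are set to zero and $q$ is copied to the children. At the end, prolongation gives the nodal values of $u_J$ in $O(N_J)$ operations.

By Lemma 2.2, the total cost is at most $CJN_J+C\kappa\sum_{k\le J}k\,\Theta_k$. The result follows from (2.3). $\square$

## 4. Bingham flow in a pipe

We now bound $\mathscr E_J$ in terms of the data for Case 1, with $\Omega$ convex and $l(v)=(f,v)$. The physical pipe problem has $d=2$ and constant $f$. The classical estimate for conforming linear elements is $O(h^{1/2})$, with the improvement $O(h|\log h|^{1/2})$ for a circular pipe [16]. A quasi-optimal nonconforming method is analyzed in [11]. These results concern the exact discrete solution.

Theorem 2.5 allows any pair $(w,\lambda)$, so we can work with a regularized problem. The regularization is used only in the analysis. The proof below extends the $H^2$ argument of Brezis [9] by a logarithmic test function. For related $H^1$ estimates of stresses in plasticity, see [4]. We write $|Df|$ for the total variation on $\mathbb R^d$ of the extension of $f$ by zero. It is finite when $f\in BV(\Omega)$.

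**Lemma 4.1.** *Let $\Omega$ be convex, $f\in L^2(\Omega)\cap BV(\Omega)$ and $0<\epsilon\le1$. Let $w\in H_0^1(\Omega)$ be the weak solution of*

$$-\operatorname{div}(\mu\nabla w+\lambda)=f,\qquad \lambda=g\nabla w/\omega,\qquad \omega=(|\nabla w|^2+\epsilon^2)^{1/2}.$$

*Then*

$$\|\nabla^2w\|\le\frac{\sqrt d}\mu\|f\|,\qquad \|\nabla\lambda\|^2\le gd\Big(\frac{\|f\|^2}\mu+|Df|\log\frac1\epsilon\Big). \tag{4.1}$$

**Proof.** Assume first that $\Omega$ is smooth and convex and that $f\in C_c^\infty(\Omega)$. The equation is uniformly elliptic with a smooth nonlinearity, so $w\in C^\infty(\overline\Omega)$ [15]. Put $\sigma=\mu\nabla w+\lambda$. For a unit vector $e$, we have $\partial_e\lambda=M\partial_e\nabla w$, where

$$M=\frac g\omega\Big(I-\frac{\nabla w\otimes\nabla w}{\omega^2}\Big),\qquad 0\le M\le\frac g\omega I .$$

Consequently $Z_e:=\partial_e\sigma\cdot\partial_e\nabla w$ satisfies

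$$Z_e\ge\mu|\partial_e\nabla w|^2,\qquad |\partial_e\lambda|^2\le\frac g\omega Z_e. \tag{4.2}$$

Let $\beta$ be smooth, odd and non-decreasing. Differentiate the equation in the direction $e$ and multiply by $\beta(\partial_ew)$. With $\nu$ the outer normal, integration by parts gives

$$\int_\Omega\beta'(\partial_ew)Z_e\,dx=\int_\Omega\partial_ef\,\beta(\partial_ew)\,dx+\int_{\partial\Omega}(\partial_e\sigma\cdot\nu)\,\beta(\partial_ew)\,ds .$$

Denote by $\langle\cdot\rangle$ the average over all unit vectors $e$. On $\partial\Omega$ we have $\partial_ew=(e\cdot\nu)\partial_\nu w$. By rotational symmetry about $\nu$,

$$\big\langle e\,\beta((e\cdot\nu)t)\big\rangle=\bar\beta(t)\,\nu,\qquad t\bar\beta(t)\ge0,$$

for a scalar function $\bar\beta$. The averaged boundary integrand is thus $(\partial_\nu\sigma\cdot\nu)\bar\beta(\partial_\nu w)$.

On $\partial\Omega$ we also have $\sigma=\sigma_\nu\nu$, where $\sigma_\nu$ has the sign of $\partial_\nu w$. Since $f$ vanishes there,

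$$0=\operatorname{div}\sigma=\partial_\nu\sigma\cdot\nu+H\sigma_\nu ,$$

where $H\ge0$ is the sum of the principal curvatures. So the averaged boundary integrand equals $-H\sigma_\nu\bar\beta(\partial_\nu w)\le0$. We conclude that

$$\Big\langle\int_\Omega\beta'(\partial_ew)Z_e\,dx\Big\rangle\le\Big\langle\int_\Omega\partial_ef\,\beta(\partial_ew)\,dx\Big\rangle. \tag{4.3}$$

Take first $\beta(t)=t$. The right side of (4.3) is $-d^{-1}(f,\Delta w)\le d^{-1/2}\|f\|\,\|\nabla^2w\|$. By (4.2), the left side is at least $\mu d^{-1}\|\nabla^2w\|^2$. This proves the first estimate in (4.1), and also

$$\Big\langle\int_\Omega Z_e\,dx\Big\rangle\le\|f\|^2/\mu. \tag{4.4}$$

Next take $\beta(t)=\operatorname{arsinh}(t/\epsilon)-\operatorname{arsinh}t$. Then

$$\beta'(t)=(t^2+\epsilon^2)^{-1/2}-(t^2+1)^{-1/2}\ge0,\qquad |\beta|\le\log(1/\epsilon).$$

Since $|\partial_ew|\le|\nabla w|$, we have $1/\omega\le1+\beta'(\partial_ew)$. Combining (4.2)–(4.4) gives

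$$\frac1d\|\nabla\lambda\|^2\le g\Big\langle\int_\Omega\big(1+\beta'(\partial_ew)\big)Z_e\,dx\Big\rangle\le g\Big(\frac{\|f\|^2}\mu+\|\nabla f\|_{L^1}\log\frac1\epsilon\Big).$$

This is the second estimate.

In the general case, shrink the zero extension of $f$ towards an interior point of $\Omega$ and mollify. This yields $f_i\in C_c^\infty(\Omega)$ with $f_i\to f$ in $L^2$ and $\|\nabla f_i\|_{L^1}\le|Df|$. Choose smooth convex domains $\Omega_i$ increasing to $\Omega$, with $\operatorname{supp}f_i\subset\Omega_i$. Let $w_i$ solve the problem on $\Omega_i$ with force $f_i$, and extend it by zero.

For fixed $\epsilon$ the operator is strongly monotone and Lipschitz continuous, and $\bigcup_iH_0^1(\Omega_i)$ is dense in $H_0^1(\Omega)$. Hence $w_i\to w$ in $H^1_0(\Omega)$ and $\lambda_i\to\lambda$ in $L^2$. Weak lower semi-continuity gives (4.1) on every compact subset of $\Omega$, and therefore on $\Omega$. $\square$

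**Theorem 4.2.** *Consider Case 1 on a convex polyhedral domain, with $l(v)=(f,v)$ and $f\in L^2(\Omega)$. Let $h=2^{-J}$ and $\kappa\ge\kappa_0$. Then Algorithm 2.1 satisfies*

$$\mathbb E\|\nabla(u-u_J)\|^2\le\begin{cases}Ch^2|\log h|&\text{if }f\in BV(\Omega),\\ C\big(h^2|\log h|\big)^{2/3}&\text{in general,}\end{cases}$$

*where $C$ depends only on $\mathscr T_0$, $\mu$, $g$, $\|f\|$ and, in the first case, $|Df|$.*

*In particular, let $d=2$ and $f\in BV(\Omega)$, and fix $\kappa\ge\kappa_0$. Then a root mean square error at most $\tau$ is reached in $O(\tau^{-2}|\log\tau|^4)$ operations as $\tau\to0$.*

**Proof.** Let $f\in BV(\Omega)$, and take $(w,\lambda)$ from Lemma 4.1 with $\epsilon=h^2$. Then $u_\lambda=w$. Also $|\lambda|\le g$, so $\varphi^*(\lambda)=0$. Therefore

$$G(w,\lambda)=g\int_\Omega\frac{|\nabla w|}\omega\big(\omega-|\nabla w|\big)\,dx\le g|\Omega|h^2 .$$

By (4.1) and standard approximation estimates, $\delta_n\le C2^{-n}|\log h|^{1/2}$ for all $n\ge-1$. Thus $\mathscr E_J\le Ch^2|\log h|$, and Theorem 2.5 applies.

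For general $f$, apply Lemma 4.1 to $\tilde f=P_if$, again with $\epsilon=h^2$. The inverse and Poincaré inequalities give

$$\|\tilde f\|\le\|f\|,\qquad |D\tilde f|\le C2^i\|f\|,\qquad \|f-\tilde f\|_{V'}\le C2^{-i}\|f\| .$$

Now $\|w-u_\lambda\|_a\le C2^{-i}$, and so

$$\mathscr E_J\le C\big(4^{-i}+2^ih^2|\log h|\big).$$

Choosing $i\ge0$ with $8^{-i}$ comparable to $h^2|\log h|$ gives the second bound.

For the last assertion, take the least $J$ for which the first bound is at most $\tau^2$. Then $N_J=O(\tau^{-2}|\log\tau|)$ and $J=O(|\log\tau|)$, and we apply Theorem 3.1. $\square$

**Remark 4.3.** The exponent $2$ cannot be improved for linear elements on these meshes. Let $d=2$ and $f\in BV(\Omega)$, and suppose that the fluid moves, so $u\ne0$. Letting $\epsilon\to0$ in Lemma 4.1 and using (1.3) shows that $u\in H^2(\Omega)$. Also $\nabla^2u\neq0$.

On each element, split $\nabla u$ into an affine function with gradient $P_J\nabla^2u$ and a remainder. Shape regularity and the Poincaré inequality give, for every $v\in V_J$ and some $c>0$,

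$$\|\nabla(u-v)\|\ge\|\nabla u-P_J\nabla u\|\ge ch\|P_J\nabla^2u\|-Ch\|\nabla^2u-P_J\nabla^2u\| .$$

For large $J$, the right side is at least $\frac c2h\|\nabla^2u\|$. An error $\tau$ therefore requires at least a constant times $\tau^{-2}$ unknowns. On such a mesh, the bound of [3,31] for the accelerated Uzawa iteration yields an operation count of order $\tau^{-3}$ at best.

**Remark 4.4.** The results have the following limits.

- The function $u_J$ approximates the solution of (1.1). We do not claim to solve the standard discrete inequality to arbitrary precision at this cost.
- In Cases 2 and 3, and on non-convex domains, the cost bound holds as stated, but the rates of Remark 2.6 depend on regularity that we have not proved.
- Lemma 2.3 uses the random order of the relaxations in an essential way.
- Boundary friction terms and non-symmetric forms are not treated, and we report no numerical experiments.

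## References

[1] A. Aposporidis, P.S. Vassilevski, A. Veneziani, Multigrid preconditioning of the non-regularized augmented Bingham fluid problem, Electron. Trans. Numer. Anal. 41 (2014) 42–61.

[2] L. Badea, R. Krause, One- and two-level Schwarz methods for variational inequalities of the second kind and their application to frictional contact, Numer. Math. 120 (2012) 573–599.

[3] A. Beck, M. Teboulle, A fast dual proximal gradient algorithm for convex minimization and applications, Oper. Res. Lett. 42 (2014) 1–6.

[4] A. Bensoussan, J. Frehse, Asymptotic behaviour of the time dependent Norton–Hoff law in plasticity theory and $H^1$ regularity, Comment. Math. Univ. Carolin. 37 (1996) 285–304.

[5] C. Bernardi, G. Raugel, Analysis of some finite elements for the Stokes problem, Math. Comput. 44 (1985) 71–79.

[6] S. Bertoluzza, Stabilization by multiscale decomposition, Appl. Math. Lett. 11 (1998) 129–134.

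[7] J. Bey, Tetrahedral grid refinement, Computing 55 (1995) 355–378.

[8] F. Bornemann, H. Yserentant, A basic norm equivalence for the theory of multilevel methods, Numer. Math. 64 (1993) 455–476.

[9] H. Brezis, Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations, in: Contributions to Nonlinear Functional Analysis, Academic Press, New York, 1971, pp. 101–156.

[10] F. Brezzi, J. Pitkäranta, On the stabilization of finite element approximations of the Stokes equations, in: Efficient Solutions of Elliptic Systems, Vieweg, Braunschweig, 1984, pp. 11–19.

[11] C. Carstensen, B.D. Reddy, M. Schedensack, A natural nonconforming FEM for the Bingham flow problem is quasi-optimal, Numer. Math. 133 (2016) 37–66.

[12] X.-L. Cheng, W. Han, Inexact Uzawa algorithms for variational inequalities of the second kind, Comput. Methods Appl. Mech. Engrg. 192 (2003) 1451–1462.

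[13] G. Duvaut, J.-L. Lions, Inequalities in Mechanics and Physics, Springer-Verlag, Berlin, 1976.

[14] M. Fortin, R. Glowinski, Augmented Lagrangian Methods, North-Holland, Amsterdam, 1983.

[15] D. Gilbarg, N.S. Trudinger, Elliptic Partial Differential Equations of Second Order, second ed., Springer-Verlag, Berlin, 1983.

[16] R. Glowinski, Numerical Methods for Nonlinear Variational Problems, Springer-Verlag, New York, 1984.

[17] S. González-Andrade, S. López, A multigrid optimization algorithm for a class of quasilinear variational inequalities of the second kind, arXiv:1703.03369.

[18] C. Gräser, O. Sander, Truncated nonsmooth Newton multigrid methods for block-separable minimization problems, arXiv:1709.04992.

[19] M. Griebel, P. Oswald, Greedy and randomized versions of the multiplicative Schwarz method, Linear Algebra Appl. 437 (2012) 1596–1610.

[20] F. Guerra, T. Valkonen, Primal-dual multigrid methods for nonsmooth optimization, arXiv:2608.04848.

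[21] B. Jiang, J. Park, J. Xu, Randomized subspace correction methods for convex optimization, arXiv:2507.01415.

[22] J.A. Kelner, L. Orecchia, A. Sidford, Z.A. Zhu, A simple, combinatorial algorithm for solving SDD systems in nearly-linear time, in: Proc. 45th ACM Symposium on Theory of Computing, 2013, pp. 911–920.

[23] R. Kyng, P. Zhang, Hardness results for structured linear systems, arXiv:1705.02944.

[24] D. Leventhal, A.S. Lewis, Randomized methods for linear constraints: convergence rates and conditioning, Math. Oper. Res. 35 (2010) 641–654.

[25] S. Loisel, Algorithm MGB to solve highly nonlinear elliptic PDEs in $\tilde O(n)$ FLOPS, arXiv:2306.10183.

[26] P. Oswald, Multilevel Finite Element Approximation, Teubner, Stuttgart, 1994.

[27] I.P.A. Papadopoulos, P.D. Brubeck, Preconditioning proximal Galerkin: mesh and degree robust solvers for variational inequalities, arXiv:2610.13591.

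[28] P. Richtárik, M. Takáč, Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function, Math. Program. 144 (2014) 1–38.

[29] J. Schöberl, Solving the Signorini problem on the basis of domain decomposition techniques, Computing 60 (1998) 323–344.

[30] L.R. Scott, S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, Math. Comput. 54 (1990) 483–493.

[31] T. Treskatis, M.A. Moyers-González, C.J. Price, An accelerated dual proximal gradient method for applications in viscoplasticity, J. Non-Newtonian Fluid Mech. 238 (2016) 115–130.
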